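# Sharp Conditions for Consistency of Probit and One-Hot Semi-Supervised Learning on Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** The probit and one-hot methods classify the nodes of a graph by minimizing a label misfit plus a quadratic form built from $(I+L/\tau^2)^{\alpha}$, where $L$ is a graph Laplacian. Hoffmann, Hosseini, Ren and Stuart studied graphs whose clusters are joined by weights of size $O(\epsilon)$. They proved consistency when $\epsilon$, $\tau$ and the noise level $\gamma$ vanish with $\epsilon=o(\tau^2)$. We determine the exact range of validity of this conclusion: for bounded $\tau$, it holds if and only if $(\gamma^2+\tau^4)(\epsilon/\tau^2)^\alpha\to0$. Thus $\epsilon/\tau^2$ may diverge, and $\tau$ need not vanish. We also prove the transition to majority label propagation which they observed numerically, and give a necessary and sufficient condition for the correction of mislabelled points. An application to the stochastic block model reaches the exact recovery threshold.

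## 1. Introduction

In semi-supervised learning (SSL) a few noisy labels are extended to a whole data set with the help of its geometry. When the data form well separated clusters, each containing a label, a reasonable algorithm should classify every point correctly. This article identifies the parameter scalings under which the probit and one-hot methods do so, and describes how they fail otherwise.

### 1.1. Background And Literature Review

Laplacian regularization for SSL was popularized by Zhu, Ghahramani and Lafferty [17]. The graph-based probit method was formulated in [3], and its large data and zero noise limits were analyzed in [6].

The closest work to ours is that of Hoffmann, Hosseini, Ren and Stuart [7]. Building on [12], they treat clustered data as an $O(\epsilon)$ perturbation of a disconnected graph. They prove consistency of the probit and one-hot minimizers when $(\epsilon,\tau,\gamma)\to0$ and $\epsilon=o(\tau^2)$. Their experiments, at fixed $\gamma$, show a curve in the $(\epsilon/\tau^2,\alpha)$-plane beyond which all nodes receive the most frequent label. They leave open the analysis of this transition, of mislabelled points, and of stochastic block models.

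Bertozzi, Hosseini, Li, Miller and Stuart [2] later proved posterior contraction for Gaussian regression on the same graphs, with the tuning $\epsilon=\epsilon_0\tau^{\max\{2,2\alpha\}}$. Both papers conclude that $\tau$ should be adapted to $\epsilon$. We know of no consistency theorem for probit or one-hot in this model beyond $\epsilon=o(\tau^2)$, and of no matching necessary condition.

Our main tool comes from supervised learning. Rosset, Zhu and Hastie [15] showed that, for a fixed separable problem, weakly regularized minimizers approach the maximum margin classifier; see also [8, 16]. We need a version which is uniform over degenerating covariances, and Proposition 2.2 adapts their comparison argument to this purpose. We combine it with a classical fact about electrical networks [10]: the current in an edge cannot exceed the total current injected.

Collapse of Laplacian methods to a constant is also known, by a different mechanism, in large data limits [4, 11]. Voting within clusters is studied as an estimator in its own right in [14].

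### 1.2. Problem Setup And Preliminaries

Let $Z=\{1,\dots,N\}$, and let $W$ be a symmetric non-negative weight matrix with positive degrees $d_i=\sum_jw_{ij}$. For $p\in\mathbb R$ and $\alpha,\tau>0$ set
$$
D=\operatorname{diag}(d_i),\qquad \Delta=D-W,\qquad L=D^{-p}\Delta D^{-p},\qquad C=(I+L/\tau^2)^{-\alpha}.
$$
A latent variable is a matrix $U\in\mathbb R^{M\times N}$, $M\ge2$, with columns $u_i$. It assigns to node $i$ the class $S(u_i)=\arg\max_m (u_i)_m$, with ties going to the smallest index. We write $\|U\|_C^2=\operatorname{tr}(UC^{-1}U^T)$, and $\|x\|_C^2=\langle x,C^{-1}x\rangle$ for $x\in\mathbb R^N$.

Labels $y(j)$ are observed on a set $Z'\subseteq Z$ of size $J\geq1$. Throughout, $\psi$ is a positive log-concave density on $\mathbb R$ with distribution function $\Psi$.

In the *one-hot* model $y(j)=S(u_j^\dagger+\gamma\eta_j)$, where $U^\dagger$ is the ground truth and the entries of the $\eta_j$ are i.i.d. with density $\psi$. Label $m$ then has probability $\pi_m(u^\dagger_j/\gamma)$, where
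$$
\pi_m(v)=\int_{\mathbb R}\psi(t)\prod_{k\ne m}\Psi(t+v_m-v_k)\,dt. \tag{1.1}
$$

In the *probit* model $\psi$ is symmetric, and the label is the sign of a scalar latent value plus $\gamma\eta_j$, with $\eta_j\sim\psi$. To treat both models together we take $M=2$, identify the signs $+,-$ with the classes $1,2$, and represent a scalar $t$ by the column $(t,-t)^T/\sqrt2$. Accordingly,
$$
\pi_1(v)=\Psi\big((v_1-v_2)/\sqrt2\big),\qquad \pi_2=1-\pi_1. \tag{1.2}
$$

**Problem 1.1.** Find the minimizer $U^*$ of $\frac12\|U\|_C^2-\sum_{j\in Z'}\log\pi_{y(j)}(u_j/\gamma)$, and give node $i$ the class $S(u_i^*)$.

With (1.2) the two rows of $U^*$ sum to zero, so this is exactly the scalar probit problem of [7]. We work with $V^*=U^*/\gamma$, which yields the same classes and minimizes
$$
\mathcal J(V)=\frac{\gamma^2}{2}\|V\|_C^2+\Phi(V),\qquad \Phi(V)=\sum_{j\in Z'}\ell(v_j;y(j)),\qquad \ell(v;m)=-\log\pi_m(v).
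$$

Except in Section 4, the objects $N,M,p,\alpha,\psi,Z'$ are fixed. The positive parameters $(\epsilon,\tau,\gamma)$ and the matrix $W$ depend on an index $n\to\infty$, usually suppressed. We always assume that **$\epsilon\to0$ and that $\tau,\gamma$ are bounded**.

### 1.3. Main Contributions

**Definition 1.2 (Nearly-disconnected graphs).** The sequence $W$ is *nearly-disconnected*, with clusters $Z_1,\dots,Z_K$ and $K<N$, if the following hold.

1. $W\to W_0$, where $W_0$ has positive degrees and connected components $Z_1,\dots,Z_K$.
2. $w_{ij}=O(\epsilon)$ whenever $i,j$ lie in different clusters.

It is *single-scale* if, in addition, the inter-cluster part of $W/\epsilon$ converges to a matrix $W^{(1)}$ for which $W_0+W^{(1)}$ is connected.

The power series $W_0+\sum_h\epsilon^hW^{(h)}$ of [7] are nearly-disconnected in this sense.

**Definition 1.3 (Consistency).** An *instance* consists of a nearly-disconnected sequence, a set $Z'$ meeting every cluster, and a fixed $U^\dagger$ such that $l(i):=S(u_i^\dagger)$ is constant on clusters. We require the maximal entry of $u_j^\dagger$ to be unique for $j\in Z'$. The method is *consistent* on the instance if, almost surely, $S(u_i^*)=l(i)$ for all $i\in Z$ and all large $n$. The variables $\eta_j$ do not depend on $n$.

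The relevant combination of parameters turns out to be
$$
\rho:=\gamma^2(\epsilon/\tau^2)^\alpha .
$$

**Theorem 1.4 (Sharp consistency of probit and one-hot).** *Let $\epsilon,\gamma\to0$ and let $\tau$ be bounded. Each of the two methods is consistent on every instance if and only if*
$$
(\gamma^2+\tau^4)\,(\epsilon/\tau^2)^{\alpha}\to0. \tag{1.3}
$$
*Each is consistent on every single-scale instance if and only if $\rho\to0$.*

**Remark 1.5.** Condition (1.3) contains the regime $\epsilon=o(\tau^2)$ of [7]. It also contains the whole regime $\epsilon=\Theta(\tau^2)$, so the loss of accuracy seen there in [7] disappears as $\gamma\to0$, provided every cluster has a label. It holds for every fixed $\tau$, so consistency requires no knowledge of $\epsilon$.

For $\alpha\le2$ the term $\tau^4$ is redundant, and (1.3) reads $\epsilon=o(\tau^2\gamma^{-2/\alpha})$. For $\alpha>2$ there is a second requirement, $\epsilon=o(\tau^{2-4/\alpha})$, however small the noise. It excludes a different kind of failure, in which all observed labels are fitted but a cluster is split. $\Diamond$

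Theorem 1.4 is proved as Theorems 2.6 and 2.7. We also obtain three further results, for $p=0$.

- On single-scale graphs the majority label spreads to all nodes when $\rho\to\infty$. When $\rho$ has a finite positive limit, the outcome is governed by a problem posed on the clusters (Theorem 3.1). For probit with two clusters this gives the exact transition curve (Corollary 3.2).
- The methods reproduce the majority vote within each cluster, for all graphs and all label data, if and only if $\rho\to0$ and $\tau^\alpha+\min\{\epsilon,\tau^2\}=o(\gamma)$ (Theorem 3.3).
- Suitably tuned, probit recovers the two-block stochastic block model from one label per block, down to the exact recovery threshold (Theorem 4.1).

### 1.4. Outline

Section 2 proves Theorem 1.4. Section 3 treats majority label propagation and mislabelled points, and Section 4 the block model. We conclude in Section 5. The spectral estimates are proved in Appendix A.

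### 1.5. Notation

The norm $\|\cdot\|$ is the Euclidean or Frobenius norm, $\mathbf 1$ is the vector of ones, and $e_m$ is a coordinate vector. Since $C\le I$, we have $\|V\|\le\|V\|_C$. The eigenvalues of $L$ are $0=\sigma_1\le\dots\le\sigma_N$. We write $a\lesssim b$ if $a\le\Xi b$ for all large $n$, with $\Xi$ independent of $n$, and $a\sim b$ if $a/b\to1$.

The *margins* of a column and of a matrix are
$$
\operatorname{mar}(v;m)=v_m-\max_{k\ne m}v_k,\qquad \operatorname{mar}(V)=\min_{j\in Z'}\operatorname{mar}(v_j;y(j)).
$$
Both are Lipschitz and positively homogeneous. A class is the *majority label* of a set of nodes if it is observed there strictly more often than each other class. For $f\in\mathbb R^N$, the matrix with rows $f,-f,0,\dots,0$ is denoted by $[f]$.

## 2. Consistency Of The Probit And One-Hot Methods

Subsection 2.1 collects properties of the likelihood. Subsection 2.2 derives two properties of the minimizer which hold for general covariances, and subsection 2.3 states the estimates on $C$. These are combined in subsections 2.4 and 2.5.

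### 2.1. The Likelihood

**Lemma 2.1.** *In both models the following hold.*

*(i) The functions $\pi_m$ are positive and Lipschitz, and $\pi_m(0)=1/M$. The loss $\ell(\cdot\,;m)$ is convex and $C^1$. It is unchanged by adding a multiple of $\mathbf 1$, and $\partial_k\ell(v;m)>0$ for $k\ne m$.*

*(ii) There is a strictly decreasing function $h:\mathbb R\to(0,\infty)$, with $h(-\infty)=\infty$ and $h(\infty)=0$, such that*
$$
h(\operatorname{mar}(v;m))\le\ell(v;m)\le(M-1)\,h(\operatorname{mar}(v;m)).
$$

*(iii) For every $B\geq1$ there is $t_0>0$ such that $Bh(t+t_0)\le h(t)$ for all $t\ge0$.*

*Proof.* The density $\psi$ is continuous and bounded, so we may differentiate (1.1) under the integral. Marginals of log-concave functions are log-concave [13], which gives convexity, as in [7]. The rest of (i) is immediate from the formulas and from symmetry between the classes.

Put $H(t)=\int\psi(s)\Psi(s+t)\,ds$ for one-hot, and $H(t)=\Psi(t/\sqrt2)$ for probit. In both cases $H$ is the distribution function of a positive, symmetric, log-concave density. With $t=\operatorname{mar}(v;m)$ we have
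$$
H(t)^{M-1}\le\pi_m(v)\le H(t).
$$
For probit these are equalities. In (1.1), the upper bound follows by keeping only the smallest factor. The lower bound follows by replacing all factors by the smallest and applying Jensen's inequality. Thus (ii) holds with $h=-\log H$.

The tail $\bar H=1-H$ is log-concave and $\bar H(0)=1/2$. Hence for $t\ge0$ we have $\bar H(t+t_0)\le2\bar H(t_0)\bar H(t)$ and $\bar H(t)\le h(t)\le2\bar H(t)$. Therefore $h(t+t_0)\le4\bar H(t_0)h(t)$, which gives (iii). $\square$

### 2.2. Properties Of The Minimizer

The functional $\mathcal J$ is strictly convex and coercive, so $V^*$ exists and is unique. Comparison with $V=0$ gives
$$
\mathcal J(V^*)\le J\log M. \tag{2.1}
$$
The Euler–Lagrange equation is the representer formula of [7]:
$$
v_i^*=\sum_{j\in Z'}C_{ij}\,g_j,\qquad g_j=-\gamma^{-2}\nabla\ell(v_j^*;y(j)). \tag{2.2}
$$
The entries of each $g_j$ sum to zero, and hence so do those of each $v_i^*$.

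Our first result says that if the labels can be fitted cheaply, then $V^*$ nearly maximizes the ratio of margin to norm.

**Proposition 2.2 (Uniform margin bound).** *For each $\delta>0$ there is $r>0$, depending only on $\delta,\psi,M,J$, with the following property. If $\operatorname{mar}(F)\ge1$ and $\gamma^2\|F\|_C^2\le r$, then $\mathfrak m:=\operatorname{mar}(V^*)$ is positive and*
$$
\|V^*\|_C\le(1+\delta)\,\mathfrak m\,\|F\|_C .
$$

*Proof.* Let $B=J(M-1)$, and take $t_0$ from Lemma 2.1(iii). For $s\ge0$, the inequality $\mathcal J(V^*)\le\mathcal J(sF)$ and Lemma 2.1(ii) give
$$
\frac{\gamma^2}2\|V^*\|_C^2+h(\mathfrak m)\le\frac{\gamma^2s^2}2\|F\|_C^2+Bh(s). \tag{2.3}
$$
Choose $s_0>0$ with $Bh(s_0)\le\frac12h(t_0/\delta)$, and set $r=h(t_0/\delta)/s_0^2$. Taking $s=s_0$ in (2.3) gives $h(\mathfrak m)\le h(t_0/\delta)$, so $\mathfrak m\ge t_0/\delta$.

Now take $s=\mathfrak m+t_0$. Then $Bh(s)\le h(\mathfrak m)$, so (2.3) yields $\|V^*\|_C\le s\|F\|_C$. Finally, $s\le(1+\delta)\mathfrak m$. $\square$

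Our second result identifies when the method takes a vote. We begin with a single column. Some care is needed, because the regularization may vanish and the infimum need not be attained.

**Lemma 2.3.** *Let $k_1,\dots,k_M$ be non-negative integers with $k_1>k_m$ for $m\ne1$, and let $q_n\ge0$ be bounded. Put*
$$
G_n(v)=\frac{q_n}2\|v\|^2+\sum_mk_m\ell(v;m).
$$
*If $G_n(v^n)-\inf G_n\to0$, then $\liminf_n\operatorname{mar}(v^n;1)>0$.*

*Proof.* Suppose not. After renaming classes and passing to a subsequence, $\limsup(v^n_1-v^n_2)\le0$ and $q_n\to q$.

The values $G_n(v^n)$ are bounded. By Lemma 2.1(ii), $v_m^n-\max_kv_k^n$ is therefore bounded whenever $k_m>0$. This includes $m=1$, and so it also holds for $m=2$. Along a further subsequence,
$$
v^n-(\max_kv_k^n)\mathbf 1\to v^\infty\in[-\infty,0]^M .
$$
The set $\mathcal I$ of finite coordinates of $v^\infty$ contains $1$, $2$ and every $m$ with $k_m>0$.

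Let $e=e_1-e_2$, $s_n=(v_1^n-v_2^n)/2$ and $\bar v^n=v^n-s_ne$. Then $s_n\to s_\infty\le0$ and $\bar v^n\perp e$. By dominated convergence in (1.1), or by continuity in (1.2), the convex functions $s\mapsto G_n(\bar v^n+se)-\frac{q_n}2\|\bar v^n\|^2$ converge pointwise to
$$
g(s)=qs^2+\sum_{m\in\mathcal I}k_m\ell_{\mathcal I}(\bar v+se;m).
$$
Here $\ell_{\mathcal I}$ is the loss of the model with classes $\mathcal I$, and $\bar v\in\mathbb R^{\mathcal I}$ satisfies $\bar v_1=\bar v_2$. Convexity makes the convergence locally uniform, so $s_\infty$ minimizes $g$.

Exchanging classes $1$ and $2$ shows that the terms with $m\ge3$ are even in $s$. It also shows that $\ell_{\mathcal I}(\bar v+se;2)=\ell_{\mathcal I}(\bar v-se;1)$. Hence, by Lemma 2.1(i),
$$
g'(0)=(k_1-k_2)(\partial_1-\partial_2)\ell_{\mathcal I}(\bar v;1)<0 .
$$
A convex function with $g'(0)<0$ has no minimizer in $(-\infty,0]$, a contradiction. $\square$

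**Proposition 2.4 (Voting).** *For each $\bar\gamma>0$ there is $\delta=\delta(\psi,M,N,\bar\gamma)>0$ with the following property. Let $\gamma\le\bar\gamma$ and $0<C\le I$. Let $Q$ be the orthogonal projection onto the vectors which are constant on the cells of a partition of $Z$. Suppose that, for some symmetric matrix $T$,*

*(i) $\|x-Qx\|^2\le\delta\gamma^2\|x\|_C^2$ for all $x$;*

*(ii) $\|Tx-x\|\le\delta\|x\|$ and $\gamma^2\|Tx\|_C^2\le(\gamma^2+\delta)\|x\|^2$ whenever $x=Qx$.*

*Then, for any label data, every cell which has a majority label receives that label at all of its nodes.*

*Proof.* Otherwise there is a sequence of counterexamples with $\delta_n\to0$. We may assume that the partition and the label data are fixed, and that $\gamma_n\to\gamma_\infty$. For $n\le\infty$ and $V=VQ$, define $\mathcal G_n(V)=\frac12\gamma_n^2\|V\|^2+\Phi(V)$.

By (2.1) and (i), $V^*-V^*Q\to0$. By (2.1) also, $\pi_{y(j)}(v_j^*)\ge M^{-J}$. As the $\pi_m$ are Lipschitz, it follows that $\Phi(V^*Q)=\Phi(V^*)+o(1)$. For every fixed $F=FQ$, condition (ii) then gives
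$$
\mathcal G_n(V^*Q)\le\mathcal J(V^*)+o(1)\le\mathcal J(FT)+o(1)\le\mathcal G_\infty(F)+o(1).
$$
Moreover $\mathcal G_n\ge(1-o(1))\mathcal G_\infty$ uniformly, whether or not $\gamma_\infty=0$. Therefore $\mathcal G_n(V^*Q)-\inf\mathcal G_n\to0$.

The functional $\mathcal G_n$ is a sum, over the cells, of functions of the form in Lemma 2.3. So in each cell with a majority label, that label has margin bounded away from zero in $V^*Q$. The same then holds in $V^*$, a contradiction. $\square$

### 2.3. Perturbation Theory For Covariance Operators

Let $P$ be the orthogonal projection onto the span of the vectors $D^p\mathbf 1_{Z_k}$. Here $D$ is the degree matrix of $W$ itself, not of $W_0$. Let $\Pi$ be the spectral projection of $L$ for $\sigma_1,\dots,\sigma_K$. Set
$$
\lambda=(1+\epsilon/\tau^2)^\alpha,\qquad \nu=\tau^\alpha+\min\{\epsilon,\tau^2\}.
$$
The following proposition is proved in Appendix A.

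**Proposition 2.5.** *Let $W$ be nearly-disconnected.*

*(a) $\Pi-P\to0$, $\sigma_{K+1}\gtrsim1$, and $\sigma_K\le\Xi\epsilon$ for a constant $\Xi$ and large $n$. In particular $\|\Pi x\|_C^2\le(1+\Xi\epsilon/\tau^2)^\alpha\|x\|^2$.*

*(b) $\|x-Px\|\lesssim\nu\|x\|_C$, uniformly in $x$.*

*(c) If $\epsilon/\tau^2\to0$ and $\tau$ converges, then each $C_{ij}$ converges. The limit is positive if $i,j$ lie in the same cluster, and zero otherwise.*

*(d) If $W$ is single-scale, then $\sigma_2\gtrsim\epsilon$, and (b) holds with $\tau^\alpha+\epsilon\lambda^{-1/2}$ in place of $\nu$. If also $p=0$, then $\epsilon^{-1}L\Pi\to\bar L:=P\Delta^{(1)}P$, where $\Delta^{(1)}$ is the unnormalized Laplacian of $W^{(1)}$.*

### 2.4. Sufficiency

If $\gamma\to0$, then almost surely $y=l$ on $Z'$ for all large $n$, because each $u_j^\dagger$ with $j\in Z'$ has a unique maximal entry. Theorem 1.4 therefore reduces to deterministic statements about exact labels. We prove these for all bounded $\gamma$.

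**Theorem 2.6.** *Consider an instance, with $y=l$ on $Z'$. Suppose that (1.3) holds, or that the instance is single-scale and $\rho\to0$. Then $S(v_i^*)=l(i)$ for all $i\in Z$ and all large $n$.*

*Proof.* It suffices to prove the claim along a further subsequence of an arbitrary subsequence. We may thus assume that $\tau\to\tau_\infty$ and $\gamma\to\gamma_\infty$.

*Step 1: the margin.* Let $F_0$ have columns $\xi d_i^pe_{l(i)}$, where the constant $\xi$ is chosen so that $\xi d_i^p\ge2$ for all $i$ and large $n$. Then $F_0=F_0P$. By Proposition 2.5(a), the matrix $F=F_0\Pi$ eventually satisfies $\operatorname{mar}(F)\ge1$ and $\|F\|_C^2\lesssim\lambda$.

If $\gamma_\infty=0$, then $\gamma^2\lambda\le2^\alpha(\gamma^2+\rho)\to0$. In that case Proposition 2.2 gives
$$
\mathfrak m=\operatorname{mar}(V^*)>0,\qquad\|V^*\|_C\lesssim\mathfrak m\sqrt\lambda. \tag{2.4}
$$

*Step 2: the case $\gamma_\infty=\tau_\infty=0$.* We have $\tau^{2\alpha}\lambda=(\tau^2+\epsilon)^\alpha\to0$. Distinguishing $\epsilon\le\tau^2$ from $\epsilon>\tau^2$, we also have
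$$
\min\{\epsilon,\tau^2\}^2\lambda\le2^\alpha\max\{\epsilon^2,\ \tau^4(\epsilon/\tau^2)^\alpha\}.
$$
So $\nu^2\lambda\to0$ under (1.3). Put $Y=V^*/\mathfrak m$. By (2.4) and Proposition 2.5(b), $Y-YP\to0$. In the single-scale case the same follows from Proposition 2.5(d), using only $\rho\to0$.

On $Z_k$ the columns of $YP$ have the form $d_i^p\zeta_k$ for a single vector $\zeta_k\in\mathbb R^M$. Choose $j\in Z_k\cap Z'$. Since $\operatorname{mar}(Y)=1$, we get $d_j^p\operatorname{mar}(\zeta_k;l(j))\ge1-o(1)$. At any $i\in Z_k$, the margin of the true class in $Y$ is therefore at least $(d_i/d_j)^p-o(1)$. This is positive for large $n$.

*Step 3: the case $\gamma_\infty+\tau_\infty>0$.* Here $\epsilon/\tau^2\to0$, because $\rho\to0$ and $\epsilon\to0$. In (2.2) let $a_j=(g_j)_{y(j)}>0$. The other entries of $g_j$ are negative and sum to $-a_j$. Hence the $y(j)$-entry exceeds each other entry by an amount in $[a_j,2a_j]$, and any two entries differ by at most $2a_j$.

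Put $A_k=\sum_{j\in Z_k\cap Z'}a_j$ and $A=\sum_kA_k$. By (2.2), Proposition 2.5(c) and $C_{ij}\le1$, there is $c>0$ with
$$
cA_k-o(A)\le\operatorname{mar}(v_i^*;l(i))\le2A_k+o(A),\qquad i\in Z_k. \tag{2.5}
$$
It remains to show that $A_k\gtrsim A$ for every $k$.

If $\gamma_\infty>0$, then $V^*$ is bounded by (2.1). All the $a_j$ are then bounded above and away from zero, and we are done.

If $\gamma_\infty=0$, apply the lower bound in (2.5) to the largest $A_k$. With (2.4) and $\lambda\to1$, this gives $A\lesssim\|V^*\|\lesssim\mathfrak m$. For arbitrary $k$, the upper bound in (2.5) at a labelled node gives $\mathfrak m\le2A_k+o(A)$. Hence $A_k\gtrsim A$. $\square$

### 2.5. Necessity

**Theorem 2.7.** *If (1.3) fails, there is an instance on which, with $y=l$ on $Z'$, some node is misclassified for infinitely many $n$. If $\rho\not\to0$, the instance may be taken single-scale.*

*Proof.* In both constructions $\Lambda$ is a large constant, and $U^\dagger=[s]$, where $s=1$ on class $1$ and $s=-1$ on class $2$.

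*Case 1: $\rho\ge c>0$ along a subsequence.* Take clusters $\{a_1,a_2\}$ of class $1$ and $\{b_1,b_2\}$ of class $2$, each an edge of weight $1$. Add edges $a_1b_1$ and $a_2b_2$ of weight $\Lambda\epsilon$, and let $Z'=\{a_1,a_2,b_1\}$.

This graph is regular, so $L\mathbf 1=0$. For large $n$ we have $\sigma_2=2\Lambda\epsilon(1+\Lambda\epsilon)^{-2p}\ge\Lambda\epsilon$. If $Q$ is the projection onto constants, then along the subsequence
$$
\gamma^2\|x\|_C^2\ge c\Lambda^\alpha\|x-Qx\|^2 .
$$
For large $\Lambda$, Proposition 2.4 applies with one cell and $T=I$. All four nodes receive class $1$.

*Case 2: $\rho\to0$, but $\tau^4(\epsilon/\tau^2)^\alpha\ge c>0$ along a subsequence.* We work along this subsequence, and put $W=W_0$ for the other $n$. The ratio $\epsilon/\tau^2$ is bounded below, and $\epsilon^2(\epsilon/\tau^2)^{\alpha-2}\ge c$. Hence $\alpha>2$ and $\tau^2=o(\epsilon)$.

Add to the preceding graph a third cluster $\{c_1,c_2\}$ of class $1$, again an edge of weight $1$. Attach it by edges $a_1c_1$ and $b_1c_1$ of weight $\tau^2$. Now let $Z'=\{a_1,b_2,c_1\}$. Note that $D\to I$, and that $L$ commutes with the reflection $a_i\leftrightarrow b_i$.

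We first construct a cheap fit to the labels. On the four-dimensional space of even vectors, the eigenvalues of $L$ tend to $0,0,2,2$. Let $\sigma>0$ be the second of them. Its eigenvector $D^pz$ is orthogonal to $D^p\mathbf 1$. We may therefore normalize it so that $z\to-1$ at the $a_i,b_i$ and $z\to2$ at the $c_i$.

The eigenvalue equation is $\Delta z=\sigma D^{2p}z$. Evaluating it at $a_2$, and then summing it over $a_1,a_2$, gives
$$
z_{a_1}-z_{a_2}\sim\sigma,\qquad\tau^2(z_{a_1}-z_{c_1})\sim-2\sigma .
$$
In particular $\sigma\sim\frac32\tau^2$. Define
$$
f=\frac4\sigma D^p\Big(z-\frac{z_{a_1}+z_{a_2}}2\mathbf 1\Big).
$$
Then $f_{a_1}=f_{b_1}\to2$, $f_{a_2}=f_{b_2}\to-2$ and $f_{c_i}\sim8\tau^{-2}$. Thus $\operatorname{mar}([f])\ge1$ for large $n$. Since $f$ combines eigenvectors with eigenvalues $0$ and $\sigma$, for large $n$ we have
$$
\|[f]\|_C^2\le2(1+\sigma/\tau^2)^\alpha\|f\|^2\le300\cdot3^\alpha\tau^{-4}.
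$$
As $\gamma^2\tau^{-4}\le\rho/c\to0$, Proposition 2.2 applies with $\delta=1$. So $\operatorname{mar}(V^*)>0$, and $Y=V^*/\operatorname{mar}(V^*)$ satisfies
$$
\|Y\|_C^2\le1200\cdot3^\alpha\tau^{-4}. \tag{2.6}
$$

We next show that a correct classification costs more. Let $x$ be the first row of $Y$ minus the second, so that $x_{a_1}\ge1$. If $b_1$ is classified correctly, then $x_{b_1}\le0$. The odd part of $x$ then has squared norm at least $1/2$.

On odd vectors, the edges $a_ib_i$ alone give $\Delta\ge2\Lambda\epsilon$. Hence $L\ge\Lambda\epsilon$ on odd vectors for large $n$, and
$$
\|Y\|_C^2\ge\tfrac12\|x\|_C^2\ge\tfrac14(\Lambda\epsilon/\tau^2)^\alpha\ge\tfrac14c\Lambda^\alpha\tau^{-4}.
$$
This contradicts (2.6) if $c\Lambda^\alpha>4800\cdot3^\alpha$. For such $\Lambda$, the node $b_1$ is eventually misclassified. $\square$

Theorems 2.6 and 2.7 together prove Theorem 1.4.

**Remark 2.8.** Take $\alpha\ge4$, $\tau=\epsilon$ and $\gamma=o(\epsilon^{\alpha/2})$. The graph of Case 2 is then $W_0+\epsilon W^{(1)}+\epsilon^2W^{(2)}$. So the term $\tau^4$ in (1.3) cannot be dropped even within the power series model of [7]. $\Diamond$

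## 3. Majority Label Propagation And Mislabelled Points

In this section $p=0$, as in the experiments of [7], and the labels $y$ are fixed but arbitrary. Subsection 3.1 describes the minimizer when $\rho$ does not vanish. Subsection 3.2 determines when wrong labels are corrected.

### 3.1. The Phase Transition

**Theorem 3.1.** *Let $W$ be single-scale.*

*(a) If $\rho\to\infty$ and $Z$ has a majority label, then all nodes receive that label for large $n$.*

*(b) Suppose that $\rho\to\rho_\infty\in(0,\infty)$, that $\gamma\to\gamma_\infty\ge0$, and that every class is observed. Then $V^*$ is bounded. Each of its limit points minimizes, over the matrices $V=VP$, the functional*
$$
\mathcal J_\infty(V)=\tfrac12\operatorname{tr}(VBV^T)+\Phi(V),\qquad B=\big(\gamma_\infty^{2/\alpha}I+\rho_\infty^{1/\alpha}\bar L\big)^\alpha .
$$

*Proof.* Let $Q$ be the projection onto constants. By Proposition 2.5(d),
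$$
\gamma^2\|x\|_C^2\gtrsim\rho\|x-Qx\|^2. \tag{3.1}
$$
Part (a) follows from Proposition 2.4 with one cell and $T=I$.

For (b), (2.1) and (3.1) show that the columns of $V^*$ stay within bounded distance of their mean $\bar v$. Every class $m$ is observed, so (2.1) and Lemma 2.1(ii) bound each $\operatorname{mar}(\bar v;m)$ from below. The entries of $\bar v$ sum to zero. Hence $\bar v$ and $V^*$ are bounded.

Next, $\gamma^2\|x\|_C^2\gtrsim\rho\epsilon^{-\alpha}\|x-\Pi x\|^2$ by Proposition 2.5(a). Every limit point $\bar V$ therefore satisfies $\bar V=\bar VP$. By Proposition 2.5(d),
$$
\gamma^2C^{-1}\Pi=\big(\gamma^{2/\alpha}I+\rho^{1/\alpha}\epsilon^{-1}L\Pi\big)^\alpha\Pi\to BP .
$$
Since $\|V^*\|_C\ge\|V^*\Pi\|_C$, along the convergent subsequence we obtain, for every $F=FP$,
$$
\mathcal J_\infty(\bar V)\le\liminf\mathcal J(V^*)\le\lim\mathcal J(F\Pi)=\mathcal J_\infty(F).\qquad\square
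$$

For probit with two clusters the transition can be located exactly. Let the clusters have sizes $N_1,N_2$. Suppose they contain $J_1$ labels of class $1$ and $J_2$ labels of class $2$ respectively, and no others, with $J_1>J_2\ge1$. Define
$$
\mu=\frac N{N_1N_2}\sum_{i\in Z_1,\,j\in Z_2}w^{(1)}_{ij},\qquad
\kappa=\frac{N_1N_2}N\Big[\big(\gamma_\infty^{2/\alpha}+\mu\rho_\infty^{1/\alpha}\big)^\alpha-\gamma_\infty^2\Big],
$$
and let $R_k(t)=J_k\psi(t)/\Psi(t)-\gamma_\infty^2N_kt$.

Each $R_k$ is non-increasing, by log-concavity of $\Psi$. On $[0,\infty)$ it is strictly decreasing, with a non-positive limit. So there is a unique $t_*>0$ with $R_1(t_*)=R_2(0)$. Set
$$
\kappa_*=R_2(0)/t_*=2J_2\psi(0)/t_* .
$$

**Corollary 3.2.** *In this setting, under the hypotheses of Theorem 3.1(b), the following hold for large $n$. If $\kappa<\kappa_*$, every node is classified correctly. If $\kappa>\kappa_*$, every node receives class $1$.*

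*Proof.* Let a limit point of the scalar latent variable equal $t_1$ on $Z_1$ and $-t_2$ on $Z_2$. The non-zero eigenvalue of $\bar L$ is $\mu$, so $(t_1,t_2)$ minimizes
$$
\frac\kappa2(t_1+t_2)^2+\sum_{k=1}^2\Big(\frac{\gamma_\infty^2N_k}2t_k^2-J_k\log\Psi(t_k)\Big).
$$
Consequently
$$
\kappa(t_1+t_2)=R_1(t_1)=R_2(t_2). \tag{3.2}
$$

Let $\kappa<\kappa_*$. If $t_2\le0$, then $R_1(t_1)\ge R_2(0)$, so $t_1\le t_*$. This gives $\kappa(t_1+t_2)<R_2(0)\le R_2(t_2)$, contradicting (3.2). Hence $t_2>0$. Then $R_1(t_1)<R_2(0)<R_1(0)$, so $t_1>0$ as well.

Let $\kappa>\kappa_*$. If $t_2\ge0$, then $t_1\ge t_*$ and $\kappa(t_1+t_2)>R_2(0)\ge R_2(t_2)$, again contradicting (3.2). Hence $t_2<0$. Then $R_2(t_2)>0$, and (3.2) gives $t_1>-t_2>0$. $\square$

For fixed $\gamma$ and fixed $\epsilon/\tau^2$, the transition curve is therefore
$$
\alpha\log\Big(1+\mu\frac\epsilon{\tau^2}\Big)=\log\Big(1+\frac{N\kappa_*}{N_1N_2\gamma^2}\Big).
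$$
The right-hand side depends on neither $\alpha$ nor $\epsilon/\tau^2$. The critical ratio thus decreases with $\alpha$, as was observed for three clusters in [7].

### 3.2. Correction Of Mislabelled Points

Say that the method *votes by cluster* if the following holds for every nearly-disconnected sequence and all label data: for large $n$, each cluster with a majority label receives that label at all of its nodes.

**Theorem 3.3.** *Each of the two methods votes by cluster if and only if*
$$
\rho\to0\qquad\text{and}\qquad\tau^\alpha+\min\{\epsilon,\tau^2\}=o(\gamma). \tag{3.3}
$$

*Proof.* Assume (3.3), and apply Proposition 2.4 with $Q=P$ and $T=\Pi$. Condition (i) holds for large $n$ by Proposition 2.5(b). Condition (ii) holds by Proposition 2.5(a), since
$$
\gamma^2(1+\Xi\epsilon/\tau^2)^\alpha=(\gamma^{2/\alpha}+\Xi\rho^{1/\alpha})^\alpha=\gamma^2+o(1).
$$

Conversely, $\rho\to0$ is necessary by Theorem 2.7. Write $\omega=\min\{\epsilon,\tau^2\}$. If the second condition fails, then along a subsequence either $\tau^\alpha\ge c\gamma$ or $\omega\ge c\gamma$, with $c>0$.

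Take clusters $\{a_1,a_2,a_3\}$ and $\{c_1,c_2\}$. Give the edges $a_1a_2$, $a_1a_3$, $c_1c_2$ a small constant weight $w$, and the edge $a_1c_1$ weight $\omega$. Observe class $1$ at $a_1,c_1$ and class $2$ at $a_2,a_3$. We show that $a_1$ receives class $1$, against the majority in its cluster.

Suppose first that $\tau^\alpha\ge c\gamma$. For large $n$ we have $\sigma_N\le4w$, and so
$$
\gamma^2\|x\|_C^2\le(\gamma^{2/\alpha}+4wc^{-2/\alpha})^\alpha\|x\|^2 .
$$
For small $w$, Proposition 2.4 applies to the partition into singletons, with $Q=T=I$. Every labelled node keeps its own label.

Suppose instead that $\omega\ge c\gamma$. Normalize the eigenvector $z$ for $\sigma=\sigma_2$ so that $z\to-2$ at the $a_i$ and $z\to3$ at the $c_i$. Summing the eigenvalue equation over the $a_i$ gives $\sigma\sim\frac56\omega$. Evaluating it at $a_i$ gives $w(z_{a_1}-z_{a_i})\sim2\sigma$ for $i=2,3$. Put
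$$
f=\frac{2w}\sigma\Big(z-\frac{z_{a_1}+z_{a_2}}2\mathbf 1\Big).
$$
Then $f_{a_1}\to2$, $f_{a_2},f_{a_3}\to-2$ and $f_{c_i}\sim12w/\omega$. For large $n$ we therefore have $\operatorname{mar}([f])\ge1$ and, since $\sigma\le\tau^2$,
$$
\gamma^2\|[f]\|_C^2\le600\cdot2^\alpha w^2/c^2 .
$$
For small $w$, Proposition 2.2 gives $\operatorname{mar}(V^*)>0$. Again every labelled node keeps its own label. $\square$

**Remark 3.4.** Theorem 3.3 covers noise which does not vanish, for example fixed $\gamma$ with $\tau\to0$ and $\epsilon=o(\tau^2)$. Suppose that the labels are independent, and that at each labelled node the true class is more probable than any other by at least $\theta$. By Hoeffding's inequality, under (3.3) and for large $n$, the probability of misclassifying any node is at most
$$
(M-1)\sum_k\exp\big(-\theta^2|Z_k\cap Z'|/2\big).\qquad\Diamond
$$

## 4. The Stochastic Block Model

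Proposition 2.2 is uniform in $N$ and $C$, so it also applies to growing graphs whose clusters do not separate. Let $N$ be even, and let $s\in\{\pm1\}^N$ have equally many entries of each sign. Fix $\mathsf a>\mathsf b>0$. Pairs of nodes are joined independently, with probability $\mathsf a\log N/N$ if their signs agree and $\mathsf b\log N/N$ otherwise. Exact recovery from the graph alone is impossible when $\sqrt{\mathsf a}-\sqrt{\mathsf b}<\sqrt2$ [1].

We take $p=0$ and use the following result of Deng, Ling and Strohmer [5, Sections 3.2 and 3.3], which supplies the entrywise random graph analysis. If $\sqrt{\mathsf a}-\sqrt{\mathsf b}>\sqrt2$, there is $c>0$ such that, with probability tending to one,
$$
\sigma_2=(\mathsf b+o(1))\log N,\qquad\sigma_3\ge(\mathsf b+c)\log N,\qquad\min_is_i\phi_i\ge c. \tag{4.1}
$$
Here $\phi$ is a suitably signed eigenvector for $\sigma_2$ with $\|\phi\|^2=N$.

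**Theorem 4.1.** *Let $\sqrt{\mathsf a}-\sqrt{\mathsf b}>\sqrt2$. Let $s$ be observed on a deterministic set $Z'$ of fixed size which meets both blocks. There is $\alpha_0=\alpha_0(\mathsf a,\mathsf b)$ such that, if*
$$
\tau^2\le\log N,\qquad\alpha\ge\alpha_0\log N,\qquad N\gamma^2\big(1+\mathsf a\tau^{-2}\log N\big)^\alpha\to0,
$$
*then probit classifies all nodes correctly with probability tending to one.*

*Proof.* All limits are in probability. Set $\phi=s$ outside the event (4.1), and work on that event.

We first show that $\phi_j-s_j\to0$ for $j\in Z'$. We have $(Ls)_i=2s_id_i^{\rm out}$, where $d_i^{\rm out}$ counts the neighbours of $i$ in the other block. Hence
$$
\mathbb E\|(L-\mathsf b\log N)s\|^2\le2\mathsf bN\log N .
$$
Since $s\perp\mathbf 1$, the bound on $\sigma_3$ shows that the component of $s$ orthogonal to $\phi$ has squared norm $o(N)$. As $\langle s,\phi\rangle>0$, we get $N^{-1}\|\phi-s\|^2\to0$. This quantity is bounded, so it also tends to zero in mean. Exchangeability of the nodes within each block gives $\mathbb E|\phi_j-s_j|^2\to0$.

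Let $q_k=(1+\sigma_k/\tau^2)^\alpha$. By (4.1) and the hypotheses, $\gamma^2\|\phi\|_C^2=\gamma^2Nq_2\to0$. For large $\alpha_0$ we also have
$$
\frac{q_2}{q_3}\le\Big(\frac{1+\mathsf b+c/2}{1+\mathsf b+c}\Big)^\alpha\le N^{-2}.
$$
Apply Proposition 2.2, with arbitrarily small $\delta$, to $F=[\phi]/(2\min_{j\in Z'}s_j\phi_j)$. It shows that a positive multiple $v$ of the scalar probit minimizer satisfies
$$
\min_{j\in Z'}s_jv_j=1,\qquad\|v\|_C^2\le(1+o(1))Nq_2 .
$$

Write $v=\beta_0\mathbf 1+\beta_1\phi+x$ with $x\perp\mathbf 1,\phi$. Then $|\beta_1|\le1+o(1)$ and $\|x\|^2\le(1+o(1))Nq_2/q_3\to0$. One label from each block gives $\beta_1\pm\beta_0\ge1-o(1)$. Therefore $\beta_1\to1$ and $\beta_0\to0$. By (4.1), $\min_is_iv_i\ge c-o(1)$. $\square$

## 5. Conclusions

For bounded $\tau$, condition (1.3) characterizes consistency of the probit and one-hot methods on nearly-disconnected graphs. Its two terms correspond to two modes of failure. If $\gamma^2(\epsilon/\tau^2)^\alpha$ does not vanish, the prior can merge clusters. If $\tau^4(\epsilon/\tau^2)^\alpha$ does not vanish, a very weakly attached cluster can make it cheap to split the others. Correcting wrong labels requires, in addition, that $\gamma$ dominate the prior fluctuations within clusters.

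Two questions remain. We have treated voting only for $p=0$; for other normalizations the votes are weighted by degree. Also, Theorem 4.1 uses an exponent $\alpha$ of order at least $\log N$, and we have not determined what is achievable with bounded $\alpha$.

## References

[1] E. Abbe, A. S. Bandeira and G. Hall, *Exact recovery in the stochastic block model*, IEEE Trans. Inform. Theory 62 (2016). arXiv:1405.3267.

[2] A. L. Bertozzi, B. Hosseini, H. Li, K. Miller and A. M. Stuart, *Posterior consistency of semi-supervised regression on graphs*, Inverse Problems 37 (2021). arXiv:2007.12809.

[3] A. L. Bertozzi, X. Luo, A. M. Stuart and K. C. Zygalakis, *Uncertainty quantification in graph-based classification of high dimensional data*, SIAM/ASA J. Uncertain. Quantif. 6 (2018).

[4] J. Calder, B. Cook, M. Thorpe and D. Slepčev, *Poisson learning: graph based semi-supervised learning at very low label rates*, ICML 2020. arXiv:2006.11184.

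[5] S. Deng, S. Ling and T. Strohmer, *Strong consistency, graph Laplacians, and the stochastic block model*, J. Mach. Learn. Res. 22 (2021). arXiv:2004.09780.

[6] M. M. Dunlop, D. Slepčev, A. M. Stuart and M. Thorpe, *Large data and zero noise limits of graph-based semi-supervised learning algorithms*, Appl. Comput. Harmon. Anal. 49 (2020). arXiv:1805.09450.

[7] F. Hoffmann, B. Hosseini, Z. Ren and A. M. Stuart, *Consistency of semi-supervised learning algorithms on graphs: probit and one-hot methods*, J. Mach. Learn. Res. 21(186) (2020), 1–55. arXiv:1906.07658.

[8] Z. Ji, M. Dudík, R. E. Schapire and M. Telgarsky, *Gradient descent follows the regularization path for general losses*, COLT 2020. arXiv:2006.11226.

[9] T. Kato, *Perturbation Theory for Linear Operators*, Springer, 1966.

[10] R. Lyons and Y. Peres, *Probability on Trees and Networks*, Cambridge University Press, 2016.

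[11] B. Nadler, N. Srebro and X. Zhou, *Semi-supervised learning with the graph Laplacian: the limit of infinite unlabelled data*, NIPS 2009.

[12] A. Y. Ng, M. I. Jordan and Y. Weiss, *On spectral clustering: analysis and an algorithm*, NIPS 2001.

[13] A. Prékopa, *On logarithmic concave measures and functions*, Acta Sci. Math. (Szeged) 34 (1973).

[14] P. Rigollet, *Generalization error bounds in semi-supervised classification under the cluster assumption*, J. Mach. Learn. Res. 8 (2007).

[15] S. Rosset, J. Zhu and T. Hastie, *Margin maximizing loss functions*, NIPS 2003.

[16] C. Wei, J. D. Lee, Q. Liu and T. Ma, *Regularization matters: generalization and optimization of neural nets v.s. their induced kernel*, NeurIPS 2019. arXiv:1810.05369.

[17] X. Zhu, Z. Ghahramani and J. Lafferty, *Semi-supervised learning using Gaussian fields and harmonic functions*, ICML 2003.

## Appendix A. Spectral Analysis Of Covariance Operators

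Standard perturbation theory places the first $K$ eigenvectors of $L$ within $O(\epsilon)$ of the range of $P$. We need the sharper bound $O(\sigma_k)$ for the $k$-th eigenvector, however small $\sigma_k$ may be. It follows from the bound on electrical currents mentioned in subsection 1.1.

**Lemma A.1.** *If $W$ is nearly-disconnected, then $\|x-Px\|\lesssim\|Lx\|$, uniformly in $x$.*

*Proof.* Write $x=D^pz$, so that $\Delta z=D^pLx$. Suppose $z_i>z_j$, and let $E=\{k:z_k\ge z_i\}$. Then
$$
\sum_{k\in E}(\Delta z)_k=\sum_{k\in E,\ k'\notin E}w_{kk'}(z_k-z_{k'})\ge w_{ij}(z_i-z_j),
$$
because all terms of the middle sum are non-negative. Thus $w_{ij}|z_i-z_j|\lesssim\|Lx\|$ for every edge.

Any two nodes of a cluster are joined by a path of at most $N$ edges whose weights are $\gtrsim1$. So the oscillation of $z$ on each cluster is $\lesssim\|Lx\|$. Replace $z$ on each cluster by one of its values there, and multiply by $D^p$. The result lies in the range of $P$, at distance $\lesssim\|Lx\|$ from $x$. $\square$

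### A.1. Proof Of Proposition 2.5

Let $L_0$ be the Laplacian of $W_0$, with the same $p$. Let $P_0$ be the orthogonal projection onto its kernel, which has dimension $K$.

(a) Since $L\to L_0$, we have $\sigma_{K+1}\gtrsim1$, $\sigma_N\lesssim1$ and $\Pi\to P_0$. Also $P\to P_0$. Let $\Delta^{\rm out}$ be the unnormalized Laplacian of the inter-cluster edges. Edges within clusters do not contribute to $\Delta\mathbf 1_{Z_k}$, so
$$
LP=D^{-p}\Delta^{\rm out}D^{-p}P=O(\epsilon). \tag{A.1}
$$
The min-max principle gives $\sigma_K\lesssim\epsilon$.

(b) Put $\varphi(\sigma)=\sigma(1+\sigma/\tau^2)^{-\alpha/2}$. By Lemma A.1,
$$
\|x-Px\|\lesssim\max_k\varphi(\sigma_k)\,\|x\|_C. \tag{A.2}
$$
We have $\varphi(0)=0$, and $\varphi(\sigma)\le\tau^\alpha\sigma^{1-\alpha/2}$ for $\sigma>0$. Hence $\varphi(\sigma_k)\lesssim\tau^\alpha$ for $k>K$, and for all $k$ if $\alpha\le2$. If $\alpha>2$ and $k\le K$, then
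$$
\varphi(\sigma_k)\le\frac{\sigma_k}{1+\sigma_k/\tau^2}\le\min\{\sigma_k,\tau^2\}\lesssim\min\{\epsilon,\tau^2\}.
$$

(c) If $\tau\to0$, then (a) and $\epsilon/\tau^2\to0$ give $C\to P_0$. This matrix has the stated sign pattern. If $\tau\to\tau_\infty>0$, then
$$
C\to(I+L_0/\tau_\infty^2)^{-\alpha}=\frac1{\Gamma(\alpha)}\int_0^\infty t^{\alpha-1}e^{-t}e^{-tL_0/\tau_\infty^2}\,dt .
$$
For large $\xi$, the matrix $\xi I-L_0$ is non-negative and block diagonal, with irreducible blocks. So for $t>0$ the entries of $e^{-tL_0}$ are positive within clusters and zero between them.

(d) For large $n$ we have $W\ge\frac\epsilon2(W_0+W^{(1)})$ entrywise. The graph $W_0+W^{(1)}$ is connected, so the second eigenvalue of $\Delta$ is $\gtrsim\epsilon$. The degrees are bounded above and away from zero, so the min-max principle gives $\sigma_2\gtrsim\epsilon$. Together with (a), this shows that $\varphi(\sigma_k)\lesssim\epsilon\lambda^{-1/2}$ for $2\le k\le K$. The variant of (b) now follows from (A.2).

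The last claim is first-order perturbation theory for a multiple eigenvalue [9]. For $p=0$ the projection $P$ is fixed, and by (A.1)
$$
\epsilon^{-1}L\Pi=\Pi(\epsilon^{-1}\Delta^{\rm out})P+(\epsilon^{-1}\Pi L)(\Pi-P).
$$
The first term tends to $P\Delta^{(1)}P$. The second tends to zero, since $\epsilon^{-1}\Pi L$ is bounded by (a). $\square$
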